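# Operator regularization of mixed variational inequalities is universal among uniformly stable methods

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the reflexive Banach spaces in which monotone mixed variational inequalities can be regularized with a stability estimate that is uniform over the problems. Suppose that some method, of any kind, is uniformly stable for convex minimization over the unit ball. We prove that the Browder–Tikhonov scheme is then uniformly stable and strongly convergent for all solvable mixed variational inequalities, even under non-monotone perturbations, once a suitable bounded monotone operator is added to the duality mapping. This operator may be multivalued, and in general it cannot be a subdifferential. On spaces of the form $\ell_s(X)$, with $X$ reflexive and $s\ge2$, the Hölder exponent $1/s$ is also preserved: some method attains it if and only if the space carries a uniformly monotone operator of power $s$ and growth $s-1$.

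**Keywords:** mixed variational inequality, non-monotone perturbations, regularization, uniformly monotone operator, reversible Markov chain

## 1 Introduction

Monotone equations, constrained convex programs and many equilibrium models can be written as a mixed variational inequality: given $f\in X^*$, find $x_0\in X$ such that

$$\langle Ax_0-f,x-x_0\rangle+\varphi(x)-\varphi(x_0)\ge0,\quad\forall x\in X.\tag{1}$$

Here $X\neq\{0\}$ is a real reflexive Banach space with closed unit ball $B$, the operator $A:X\to X^*$ is monotone and hemicontinuous, and $\varphi$ is proper, convex and lower semicontinuous. The solution set $S_0$ is closed and convex, and we assume that it is not empty.

Fix $s\ge2$ and put $g(t)=(1+t)^{s-1}$. The data are known through approximations that satisfy the following conditions:

**(H1)** $\|f_\delta-f\|\le\delta$;

**(H2)** $A_h:X\to X^*$ is any map with $\|A_hx-Ax\|\le hg(\|x\|)$;

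**(H3)** $\varphi_\varepsilon$ is convex and lower semicontinuous, has the same domain as $\varphi$, and satisfies $|\varphi_\varepsilon(x)-\varphi(x)|\le\varepsilon g(\|x\|)$ there.

Problem (1) is ill-posed in general. The standard remedy is the operator method of Browder [1], which Liskovets [2] applied to mixed inequalities (see also [3]). For non-monotone $A_h$, Thuy [4] studied its relaxed form: given $\alpha>0$ and $\mu\ge h$, find $z\in\operatorname{dom}\varphi$ and $u\in Uz$ such that

$$\langle A_hz+\alpha u-f_\delta,x-z\rangle+\varphi_\varepsilon(x)-\varphi_\varepsilon(z)\ge-\mu g(\|z\|)\|x-z\|,\quad\forall x\in X.\tag{2}$$

In [4], $U$ is a translate of the duality mapping $U^s=\partial(\|\cdot\|^s/s)$, and it is assumed that, for some $m>0$,

$$\langle u-u',x-x'\rangle\ge m\|x-x'\|^s,\quad u\in Ux,\ u'\in Ux'.\tag{3}$$

Let $x_\alpha$ denote a solution of (2) with exact data and $\mu=0$. For small $(\mu+\delta+\varepsilon)/\alpha$, condition (3) gives

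$$\|z-x_\alpha\|\le C\left[\Big(\frac{\mu+\delta}{\alpha}\Big)^{1/(s-1)}+\Big(\frac\varepsilon\alpha\Big)^{1/s}\right],\tag{4}$$

where $C$ depends on the problem only through the norm of a solution. Parameter choice rules and convergence rates rest on uniform estimates of this kind.

For duality mappings and other convex penalties, such estimates are a form of uniform convexity and require a superreflexive space [5,6]. This says nothing about other methods, such as iteration or discretization. Two questions therefore arise. In which spaces does a uniformly stable method exist at all? Can some method be uniformly stable in a space where every scheme (2) fails?

Theorem 2.1 answers both. A uniformly stable method exists exactly when $X$ carries a bounded operator that is uniformly monotone on bounded sets, and in that case (2) is uniformly stable for a suitable $U$. Theorem 2.2 shows that, on $\ell_s(X)$, condition (3) for some $U$ is necessary for any method to attain the exponent $1/s$ in (4). Example 2.1 shows that regularization by convex penalties is not universal in this sense.

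Earlier necessary conditions concern variational schemes [7], and the recent analysis of Tikhonov regularization in [8] assumes uniform convexity. Continuous selectors of convex sets, which Theorem 2.1 links to our problem, are studied in [9,10]. The closest universality theorem known to us is that of Srebro, Sridharan and Tewari [11] in online learning. It uses martingale inequalities to produce a uniformly convex function, which need not exist in our setting. We use reversible Markov chains indexed by a tree instead.

We now give the definitions.

**Definition 1.1.** A *stabilizer* is an everywhere defined, possibly multivalued, maximal monotone operator $U$ from $X$ to $X^*$ such that, for some $M>0$,

$$\|u\|\le Mg(\|x\|),\qquad\langle u,x\rangle\ge M^{-1}\|x\|^s-M,\qquad u\in Ux.$$

A monotone operator $U$ is *uniformly monotone on bounded sets* if, for all $r,t>0$,

$$\inf\{\langle u-u',x-x'\rangle:\ x,x'\in rB,\ \|x-x'\|\ge t,\ u\in Ux,\ u'\in Ux'\}>0.$$

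**Definition 1.2.** Put $\sigma=(\mu+\delta+\varepsilon)/\alpha$. The scheme (2) is *uniformly stable* if for all $r,\eta>0$ there is $\sigma_0>0$ with the following property. For every problem (1) with $S_0\cap rB\ne\emptyset$ and all data with $\sigma\le\sigma_0$, all solutions $z$ and $x_\alpha$ satisfy $\|z-x_\alpha\|\le\eta$.

**Definition 1.3.** Let $\mathcal C$ be the set of convex 1-Lipschitz functions on $B$, with the supremum norm. A *method* on $X$ is any family of maps $R_\alpha:\mathcal C\to B$, $\alpha>0$, such that $\varphi(R_\alpha\varphi)\le\inf_B\varphi+\alpha$. Its *modulus* is

$$\omega_\alpha(\varepsilon)=\sup\{\|R_\alpha\varphi-R_\alpha\varphi'\|:\ \|\varphi-\varphi'\|_\infty\le\varepsilon\}.$$

The method is *uniformly stable* if $\omega_\alpha(\varepsilon)\to0$ as $\varepsilon\to0$ for each $\alpha$.

Thus a method has to treat only a special case of (1), with $A=0$ and $f=0$. No structure or computability is required of it.

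**Definition 1.4.** A *chain* is a stationary reversible Markov chain $(Z_j)_{j\in\mathbb Z}$ on a finite set $\Omega$, with transition matrix $P$. For $F:\Omega\to X$ we write

$$\Delta F=F-PF,\qquad\nabla F=F(Z_1)-F(Z_0).$$

Expectations and $L^s$ norms $\|\cdot\|_s$ of functions on $\Omega$ refer to the stationary law.

We use two standard facts [3,12]. The sum of two maximal monotone operators is maximal monotone if one of them is everywhere defined. A coercive maximal monotone operator is surjective.

## 2 Main results

The first lemma adapts the classical arguments of [1,3,4] to general stabilizers.

**Lemma 2.1.** *Let $U$ be a stabilizer.*

*(i) The inequality (2) is solvable.*

*(ii) If $U$ is uniformly monotone on bounded sets, then (2) is uniformly stable, and its solutions converge in norm to a point of $S_0$ as $\alpha\to0$ and $\sigma\to0$. If (3) holds, then so does (4) for $\sigma\le1/(4M)$.*

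*(iii) If (2) is uniformly stable, then $X$ has a uniformly stable method. If (3) holds, then $X$ has a method with $\omega_\alpha(\varepsilon)\le C(\varepsilon/\alpha)^{1/s}$.*

**Proof.** (i) The operator $A+\alpha U+\partial\varphi_\varepsilon$ is maximal monotone and coercive, so it takes the value $f_\delta$ at some $z$. By (H2) and $\mu\ge h$, this $z$ solves (2).

(ii) Let $x_0\in S_0\cap rB$, and let $u_\alpha\in Ux_\alpha$ be the element that occurs in (2) for $x_\alpha$. Let $(\bar x,\bar u)$ be either $(x_0,0)$ or $(x_\alpha,u_\alpha)$. Test (2) at $\bar x$, test the inequality for $\bar x$ at $z$, and add. The monotonicity of $A$ gives

$$\langle u-\bar u,z-\bar x\rangle\le\frac{2\mu g(\|z\|)+\delta}{\alpha}\|z-\bar x\|+\frac\varepsilon\alpha\big[g(\|z\|)+g(\|\bar x\|)\big].\tag{5}$$

The first choice yields

$$M^{-1}\|z\|^s-M-Mrg(\|z\|)\le2\sigma(1+\|z\|+r)^s.$$

For $\sigma\le1/(4M)$ this bounds $\|z\|$, and also $\|x_\alpha\|$, in terms of $r$, $M$ and $s$. The second choice then yields

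$$\langle u-u_\alpha,z-x_\alpha\rangle\le C\Big[\frac{\mu+\delta}\alpha\|z-x_\alpha\|+\frac\varepsilon\alpha\Big]\le C'\sigma.$$

This proves uniform stability, and it proves (4) under (3).

By surjectivity there are $x^\dagger\in S_0$ and $u^\dagger\in Ux^\dagger$ with $\langle u^\dagger,x-x^\dagger\rangle\ge0$ for $x\in S_0$. Inequality (5) with exact data gives $\langle u_\alpha,x_\alpha-x^\dagger\rangle\le0$. Hence

$$\langle u_\alpha-u^\dagger,x_\alpha-x^\dagger\rangle\le\langle u^\dagger,x^\dagger-x_\alpha\rangle.$$

Since $\alpha u_\alpha\to0$, Minty's lemma shows that all weak cluster points of $x_\alpha$ as $\alpha\to0$ lie in $S_0$. The upper limit of the right side is therefore at most zero. Thus $x_\alpha\to x^\dagger$, and uniform stability gives $z\to x^\dagger$.

(iii) Extend $\varphi\in\mathcal C$ by $+\infty$ and take $A=0$, $f=0$. Then $\varphi(x_\alpha)\le\inf_B\varphi+2^sM\alpha$, so $R_\alpha\varphi=x_{\alpha/(2^sM)}$ defines a method. If $\|\varphi-\varphi'\|_\infty\le\varepsilon$, then $R_\alpha\varphi'$ solves (2) with $\varphi_\varepsilon=\varphi'$. Both assertions follow, since $\omega_\alpha\le2$ in any case. □

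For distinct points $x_1,\dots,x_n$ and weights $\lambda_{ab}=\lambda_{ba}\ge0$, put

$$v_a=\sum_b\lambda_{ab}(x_a-x_b).$$

**Lemma 2.2.** *Let $S\subset X$ and $\rho:S\to[0,\infty)$. Let $c$ be a symmetric non-negative function on pairs of distinct points of $S$. Suppose that*

$$\sum_{a<b}\lambda_{ab}c(x_a,x_b)\le\sum_a\rho(x_a)\|v_a\|\tag{6}$$

*for all finite subsets of $S$ and all weights. Then there is $V:S\to X^*$ with $\|Vx\|\le\rho(x)$ and $\langle Vx-Vy,x-y\rangle\ge c(x,y)$ for $x\neq y$.*

**Proof.** For a finite subset, consider the vectors

$$\big(\langle u_a-u_b,x_a-x_b\rangle-c(x_a,x_b)\big)_{a<b},\qquad\|u_a\|\le\rho(x_a).$$

They form a compact convex set. If it missed the non-negative orthant, some $\lambda\ge0$ would have a negative maximum on it. That maximum is the right side of (6) minus the left side, a contradiction. So $V$ exists on each finite subset. The weak$^*$ compactness of a product of balls gives $V$ on $S$. □

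We shall pass from a monotone map $V:X\to X^*$ to a maximal monotone extension $\tilde V$. For $u\in\tilde Vx$, $y\in X$ and $t>0$ we have $\langle u,y\rangle\le\langle V(x+ty),y\rangle$, so $\tilde V$ inherits every continuous bound on $\|Vx\|$. If also $u'\in\tilde Vx'$ and $y=x'-x$, then

$$\langle u'-u,y\rangle\ge\langle V(x'-ty)-V(x+ty),y\rangle,\quad0<t<1/2.$$

Hence $\tilde V$ also inherits (3) and uniform monotonicity on bounded sets.

The next lemma extracts an inequality from an arbitrary method. Given a chain and $k\ge3$, index the chain by the $k$-regular tree [13]. That is, give a vertex $o$ a state $Z_o$ with the stationary law, and propagate outwards by independent $P$-transitions. By reversibility, the law of $(Z_v)$ is invariant under all automorphisms of the tree. Let $d$ denote the tree distance.

Let $G:\Omega^2\to X^*$ satisfy $\|G\|\le1$ and $G(a,b)=-G(b,a)$. Let $\kappa:\Omega\to[-1,1]$ and $\varepsilon>0$. For vertices $b,v$ and $x\in B$, define

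$$w_b=\frac1k\sum_{b'\sim b}G(Z_{b'},Z_b),\qquad
\varphi_v(x)=\max_b\big[\kappa(Z_b)-\langle w_b,x\rangle-\varepsilon d(v,b)\big]_+.\tag{7}$$

Only vertices with $d(v,b)\le2/\varepsilon$ contribute. Their number $N$ is at most $k^{1+2/\varepsilon}$.

**Lemma 2.3.** *For every method and every $\alpha>0$,*

$$\mathbb E\kappa\le\mathbb E\inf_B\varphi_o+\alpha+\tfrac12\omega_\alpha(\varepsilon).\tag{8}$$

**Proof.** The random function $\varphi_v$ takes finitely many values in $\mathcal C$. So $y_v=R_\alpha\varphi_v$ is a simple random variable, and the joint law of $(Z_v,y_v)_v$ is invariant under automorphisms.

Let $o'\sim o$. Then $\|\varphi_o-\varphi_{o'}\|_\infty\le\varepsilon$. Exchanging $o$ and $o'$ and using the antisymmetry of $G$, we obtain

$$\mathbb E\langle G(Z_{o'},Z_o),y_o\rangle=\tfrac12\mathbb E\langle G(Z_{o'},Z_o),y_o-y_{o'}\rangle\le\tfrac12\omega_\alpha(\varepsilon).$$

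Averaging over $o'$ gives $\mathbb E\langle w_o,y_o\rangle\le\omega_\alpha(\varepsilon)/2$. On the other hand, the term $b=o$ in (7) shows that

$$\kappa(Z_o)-\langle w_o,y_o\rangle\le\varphi_o(y_o)\le\inf_B\varphi_o+\alpha.$$

Taking expectations proves (8). □

**Theorem 2.1.** *For a real reflexive Banach space $X$, the following statements are equivalent.*

*(a) Some method on $X$ is uniformly stable.*

*(b) For each $\theta>0$ there is $\gamma>0$ such that, for every chain and every $F:\Omega\to B$,*

$$\mathbb E\|\Delta F\|\le\gamma\quad\Longrightarrow\quad\mathbb E\|\nabla F\|\le\theta.$$

*(c) There is an everywhere defined maximal monotone operator $V$, with range in the unit ball of $X^*$, that is uniformly monotone on bounded sets.*

*(d) The scheme (2) is uniformly stable for some stabilizer.*

*(e) One can choose a point $x_K\in K$ in each non-empty closed convex set $K\subset B$ so that $K\mapsto x_K$ is uniformly continuous in the Hausdorff distance $d_H$.*

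*When they hold, one can take $U=U^s+V$ in (d). The solutions of (2) then converge in norm to a solution of (1) as $\alpha\to0$ and $(\mu+\delta+\varepsilon)/\alpha\to0$.*

**Proof.** *(a)⇒(b).* Suppose that (b) fails. Then there are $\theta>0$ and a sequence of chains and maps $F:\Omega\to B$ with

$$\mathbb E\|\Delta F\|\to0,\qquad\mathbb E\|\nabla F\|>\theta.$$

We suppress the index of this sequence. All limits are taken along it unless we say otherwise.

*Step 1: choice of $G$ and $\kappa$.* Choose an antisymmetric $e:\Omega^2\to X^*$ with $\|e\|\le1$ and

$$\langle e(a,b),F(b)-F(a)\rangle=\|F(b)-F(a)\|.$$

Put $p(a)=\mathbb E[e(Z_{-1},Z_0)\mid Z_0=a]$. Reversibility gives $\mathbb E\langle p,F\rangle=\frac12\mathbb E\|\nabla F\|>\theta/2$. For an integer $t\ge1$, define

$$G(a,b)=\mathbb E\Big[\frac1t\sum_{j=1}^te(Z_{j-1},Z_j)\ \Big|\ Z_0=a,\ Z_t=b\Big],\qquad p_t=\frac1t\sum_{l=0}^{t-1}P^lp,$$

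with $G(a,b)=0$ if the condition has probability zero. Then $\|G\|\le1$, and time reversal shows that $G$ is antisymmetric. By the Markov property,

$$\mathbb E[G(Z_0,Z_t)\mid Z_t]=p_t(Z_t).\tag{9}$$

Let $\kappa=\langle p_t,F\rangle$. Since $P$ is self-adjoint and $\mathbb E\|F-P^lF\|\le l\,\mathbb E\|\Delta F\|$, we have, for fixed $t$,

$$\liminf\mathbb E\kappa\ge\theta/2.\tag{10}$$

*Step 2: the functional $p_t(Z_0)$ is almost constant on the later values of $F$.* For $j\ge0$ put $\xi_j=\langle p(Z_0),F(Z_j)\rangle$. For $l\le j$, conditioning on $Z_0,\dots,Z_l$ gives

$$|\mathbb E\,\xi_l(\xi_j-\xi_l)|\le(j-l)\,\mathbb E\|\Delta F\|\to0.$$

Pass to a subsequence along which $\mathbb E\xi_j^2\to q_j$ for every $j$. Then $\mathbb E(\xi_j-\xi_l)^2\to q_j-q_l$, so $q_j$ increases to a limit $q_\infty\le1$.

The variable $p_t(Z_0)$ is the conditional expectation of $t^{-1}\sum_{l<t}p(Z_{-l})$ given $(Z_0,Z_j)$. Moreover, $\langle p(Z_{-l}),F(Z_j)-F(Z_0)\rangle$ has the law of $\xi_{l+j}-\xi_l$. Hence, for every $j\ge0$,

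$$\limsup\mathbb E|\langle p_t(Z_0),F(Z_j)-F(Z_0)\rangle|\le\eta_t:=\frac1t\sum_{l=0}^{t-1}(q_\infty-q_l)^{1/2},\tag{11}$$

and $\eta_t\to0$ as $t\to\infty$.

*Step 3: application of Lemma 2.3.* Build (7) from the chain with matrix $P^t$ and the above $G$ and $\kappa$. We evaluate $\varphi_o$ at $F(Z_o)$. For each vertex $b$,

$$\kappa(Z_b)-\langle w_b,F(Z_o)\rangle=\langle p_t(Z_b),F(Z_b)-F(Z_o)\rangle+\langle p_t(Z_b)-w_b,F(Z_o)\rangle.$$

The first term is controlled by (11) with $j=t\,d(b,o)$. The second is the average over $b'\sim b$ of

$$\langle p_t(Z_b)-G(Z_{b'},Z_b),F(Z_o)\rangle.$$

Set aside the neighbour in the direction of $o$, if there is one. It contributes at most $2/k$ to the average. Given $(Z_b,Z_o)$, the other summands are independent and range in intervals of length 2. They have mean zero by (9). By Hoeffding's lemma, their contribution is sub-Gaussian with variance parameter at most $1/k$.

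The usual bound for the maximum of $N$ sub-Gaussian variables now gives

$$\limsup\mathbb E\inf_B\varphi_o\le N\eta_t+\frac2k+\sqrt{\frac{2\log(2N)}k}.$$

Together with (8) and (10), this yields

$$\frac\theta2\le N\eta_t+\frac2k+\sqrt{\frac{2\log(2N)}k}+\alpha+\frac12\omega_\alpha(\varepsilon),\qquad N\le k^{1+2/\varepsilon}.$$

Let $t\to\infty$, then $k\to\infty$, then $\varepsilon\to0$, and finally $\alpha\to0$. We obtain $\theta\le0$, a contradiction.

*(b)⇒(c).* Fix $0<t\le1$, and call a pair of points *long* if their distance is at least $t$. Put $\theta=t/8$ and take $\gamma\le\theta$ from (b). We verify (6) on $S=B$, with $\rho=1/(2\gamma)$ and with $c$ the indicator of the long pairs.

We may add two opposite unit vectors to the finite set, so that every point belongs to a long pair. By continuity we may assume that all weights are positive. Let $m_a>0$ be the sum of $\lambda_{ab}$ over the long pairs containing $a$, and normalize so that $\sum m_a=1$. The left side of (6) is then $1/2$. It remains to show that $D=\sum\|v_a\|$ is at least $\gamma$.

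Suppose that $D<\gamma$. Let $(Z_r)_{r\ge0}$ be the continuous-time Markov chain with jump rates $\lambda_{ab}/m_a$ and reversible initial law $(m_a)$. Put $F(a)=x_a$. Then

$$Y_r=F(Z_r)-F(Z_0)+\int_0^r\frac{v_{Z_\tau}}{m_{Z_\tau}}\,d\tau$$

is a martingale, and the integrand has expected norm $D$. The chain observed at integer times therefore satisfies $\mathbb E\|\Delta F\|\le D$. By (b), $\mathbb E\|Y_1\|\le\theta+D\le2\theta$.

Long jumps occur at rate exactly 1 from every state. Such a jump before time 1 forces $\sup_{r\le1}\|Y_r\|\ge t/2$. Doob's inequality gives $1-\exp(-1)\le4\theta/t=1/2$, which is false. This proves (6).

Lemma 2.2 now gives a monotone map from $B$ into a ball of $X^*$. By the Debrunner–Flor theorem [14], it extends to a monotone map from $X$ into the same ball. Take $t=n^{-2}$ and rescale the argument and the values. We obtain monotone maps $V_n:X\to X^*$ with $\|V_nx\|\le1$ and

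$$\inf\{\langle V_nx-V_ny,x-y\rangle:\ x,y\in nB,\ \|x-y\|\ge1/n\}>0.$$

A maximal monotone extension of $\sum_{n\ge1}2^{-n}V_n$ satisfies (c).

*(c)⇒(d)⇒(a).* The operator $U^s+V$ is a stabilizer and is uniformly monotone on bounded sets. Lemma 2.1 gives both implications and the last assertion of the theorem.

*(c)⇒(e).* By surjectivity there are $x_K\in K$ and $u_K\in Vx_K$ with $\langle u_K,x-x_K\rangle\ge0$ for $x\in K$. Then

$$\langle u_K-u_L,x_K-x_L\rangle\le2d_H(K,L),$$

and uniform monotonicity gives uniform continuity.

*(e)⇒(a).* Let $R_\alpha\varphi$ be the point chosen in $K_\varphi=\{x\in B:\varphi(x)\le\min_B\varphi+\alpha\}$. Suppose that $\|\varphi-\varphi'\|_\infty\le\varepsilon$. A point of $K_\varphi$ enters $K_{\varphi'}$ when it is moved the fraction $2\varepsilon/(\alpha+2\varepsilon)$ of the way to a minimizer of $\varphi'$. Hence $d_H(K_\varphi,K_{\varphi'})\le4\varepsilon/\alpha$, and (a) follows. □

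**Corollary 2.1.** *(i) A Banach space that contains the spaces $\ell_1^n$ with uniformly bounded distortion has no uniformly stable method. Examples are $L^1[0,1]$, $C[0,1]$ and the reflexive space $(\bigoplus_n\ell_1^n)_{\ell_2}$.*

*(ii) A reflexive space with uniformly normal structure satisfies (a)–(e).*

**Proof.** (i) The proof of (a)⇒(b) did not use reflexivity. Take the simple random walk on a finite 3-regular graph of girth greater than $2n+2$. Put

$$F(a)=\frac1n\sum_{j<n}P^j(a,\cdot)\in\ell_1(\Omega).$$

Then $\|F\|=1$ and $\|\Delta F\|\le2/n$. Near an edge $ab$ the graph is a tree. The side of this edge that contains $a$ has mass at least $2/3$ under $F(a)$ and at most $1/3$ under $F(b)$. So $\|\nabla F\|\ge2/3$, and (b) fails.

(ii) We obtain (e) by a known shrinking construction (cf. [9,10]). By assumption there is $c<1$ such that each bounded closed convex set $K$ contains a centre $x$ with

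$$r(x,K):=\sup_{y\in K}\|x-y\|\le c\operatorname{diam}K.$$

Fix $c'\in(c,1)$. For sets of diameter at most $D$, put $K'=\{x\in K:r(x,K)\le c'D\}$. This set is non-empty, closed and convex, with diameter at most $c'D$.

Let $x\in K'$ and $d_H(K,L)<\eta$. A point $y\in L$ within $\eta$ of $x$ has $r(y,L)\le c'D+2\eta$. Moving it by at most $2\eta/(c'-c)$ towards a centre of $L$ brings it into $L'$. Thus $K\mapsto K'$ is Lipschitz. Its iterates, with $D=2,2c',2c'^2,\dots$, shrink to a point that depends uniformly continuously on $K$. □

We now turn to the exponent in (4).

**Theorem 2.2.** *Let $X$ be a real reflexive Banach space and let $s\ge2$. The following statements are equivalent.*

*(a) Some method on $\ell_s(X)$ satisfies $\omega_\alpha(\varepsilon)\le C(\varepsilon/\alpha)^{1/s}$ for all $\alpha,\varepsilon>0$, with a constant $C$.*

*(b) There is $K$ such that, for every chain and every $F:\Omega\to X$,*

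$$\|\nabla F\|_s\le K\|F\|_s^{1-1/s}\|\Delta F\|_s^{1/s}.\tag{12}$$

*(c) $X$ has a stabilizer that satisfies (3).*

*(d) $\ell_s(X)$ has a stabilizer that satisfies (3).*

*When they hold, the scheme (2) with these stabilizers satisfies (4), on $X$ and on $\ell_s(X)$, for sufficiently small $\sigma$.*

**Proof.** *(a)⇒(b).* Fix a chain and let $K$ be its best constant in (12). This constant is finite, because $\|\nabla F\|_s\le2\|F\|_s$ and, on a fixed finite chain, $\|\nabla F\|_s$ is at most a multiple of $\|\Delta F\|_s$.

Assume that $K>0$. Choose $F$ with

$$\|F\|_s=1,\qquad D=\|\Delta F\|_s>0,\qquad\theta=\|\nabla F\|_s\ge\tfrac12KD^{1/s}.$$

Let $s'=s/(s-1)$. An odd selection of $U^s$ provides an antisymmetric $e:\Omega^2\to X^*$ with

$$\|e(Z_0,Z_1)\|_{s'}=1,\qquad\mathbb E\langle e(Z_0,Z_1),\nabla F\rangle=\theta.$$

For $j\ge0$ put

$$\beta_j=\mathbb E\langle e(Z_{-1},Z_0),F(Z_j)\rangle=\tfrac12\mathbb E\langle e(Z_0,Z_1),\nabla P^jF\rangle.$$

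We have $\|F-P^jF\|_s\le jD$ and $\|\Delta(F-P^jF)\|_s\le2D$. Applying (12) to $F-P^jF$, we find

$$\frac\theta2-\beta_j\le\frac K2(jD)^{1-1/s}(2D)^{1/s}\le\frac{3\theta}2(jD)^{1-1/s}\le\frac\theta8+5\theta Dj.\tag{13}$$

The last step uses $y^{1-1/s}\le\max\{\sqrt y,y\}$ and $\frac32\sqrt y\le\frac18+\frac92y$.

Now run $n$ independent copies of the chain simultaneously. For states $\mathbf a,\mathbf b\in\Omega^n$, consider

$$n^{-1/s}\big(F(a_i)\big)_{i\le n}\in\ell_s(X),\qquad n^{-1/s'}\big(e(a_i,b_i)\big)_{i\le n}\in\ell_s(X)^*.$$

Let $F_n(\mathbf a)$ and $G(\mathbf a,\mathbf b)$ be these vectors, each divided by the larger of 1 and its norm. Build (7) in $\ell_s(X)$ from the product chain and this $G$, with

$$\kappa\equiv\theta/2\le1,\qquad\varepsilon=5\theta D.$$

Fix $k$ and let $n\to\infty$. By the law of large numbers, the normalizing factors tend to 1 in probability, and $\langle w_b,F_n(Z_o)\rangle$ tends in probability to a constant. If $d(b,o)=j$, this constant is at least $\beta_j-2/k$. Indeed, each neighbour of $b$ that points away from $o$ contributes $\beta_j/k$, and every contribution has absolute value at most $1/k$.

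Only finitely many vertices matter in (7), and $0\le\varphi_o\le2$. Therefore (13) gives

$$\limsup_{n\to\infty}\mathbb E\,\varphi_o(F_n(Z_o))\le\frac\theta8+\frac2k.$$

Apply (8) with $\alpha=\theta/8$, and let first $n$ and then $k$ tend to infinity. We obtain

$$\frac\theta2\le\omega_\alpha(\varepsilon)\le C(40D)^{1/s}.$$

Hence $K\le4\cdot40^{1/s}C$, independently of the chain.

*(b)⇒(c).* Take points $x_a$ and weights $\lambda_{ab}$. For $\eta>0$ put

$$m_a=\frac{\|v_a\|+\eta}{\|x_a\|+\eta}.$$

For large $T$, the numbers $\lambda_{ab}/(Tm_a)$, $a\ne b$, are the off-diagonal transition probabilities of a chain whose stationary law is proportional to $(m_a)$. For $F(a)=x_a$, inequality (12) becomes

$$2\sum_{a<b}\lambda_{ab}\|x_a-x_b\|^s\le K^s\Big(\sum_am_a\|x_a\|^s\Big)^{1-1/s}\Big(\sum_am_a^{1-s}\|v_a\|^s\Big)^{1/s}.$$

Both sums on the right are at most $\sum_a(\|v_a\|+\eta)(\|x_a\|+\eta)^{s-1}$. Letting $\eta\to0$, we obtain (6) on $S=X$ with

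$$c(x,y)=\|x-y\|^s,\qquad\rho(x)=K^s\|x\|^{s-1}.$$

A maximal monotone extension of the map given by Lemma 2.2 satisfies (3) and vanishes at 0. It is therefore a stabilizer.

*(c)⇒(b).* Choose $u(a)\in UF(a)$. By (3), reversibility and Hölder's inequality,

$$m\|\nabla F\|_s^s\le\mathbb E\langle\nabla u,\nabla F\rangle=2\,\mathbb E\langle u,\Delta F\rangle\le2M(1+\|F\|_s)^{s-1}\|\Delta F\|_s.$$

Replace $F$ by $tF$, divide by $t^s$, and let $t\to\infty$.

Finally, (12) passes from $X$ to $\ell_s(X)$ by summing $s$-th powers and using Hölder's inequality. Thus (b)⇒(d) follows from (b)⇒(c) applied to $\ell_s(X)$. Lemma 2.1 gives (d)⇒(a) and the last assertion. □

Neither theorem remains true if stabilizers are required to be subdifferentials. We check this with an interpolation space of the kind studied by Pisier and Xu [15].

**Example 2.1.** *There is a reflexive space that satisfies the conditions of Theorem 2.2 with $s=4$, but in which (2) is not uniformly stable for any stabilizer $U=\partial\Phi$ with $\Phi$ convex and continuous.*

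**Proof.** For $x\in c_0$, put $dx(k)=x(k)-x(k+1)$ for $k\ge1$, $dx(0)=0$, and $\operatorname{var}x=\sum_k|dx(k)|$. Define

$$N_i(x)=\inf_{y\in c_0}\big(2^i\|x-y\|_\infty+4^{-i}\operatorname{var}y\big),\qquad\|x\|_E^4=\sum_{i\ge0}N_i(x)^4.$$

Let $E$ be the space on which this norm is finite, and let $E_n$ consist of the sequences supported in $[1,n]$. The space $X=(\bigoplus_nE_n)_{\ell_4}$ is reflexive. To prove (12) for $X$, it suffices to prove it for $E$. Put

$$|x|_j=\max\{2^j\|x\|_\infty,\,4^{-j}\operatorname{var}x\},\qquad\mathcal E(x)=\sum_kx(k)^2\big(|dx(k)|+|dx(k-1)|\big).$$

Taking differences of successive near-minimizers in $N_j$, we can write each $y\in E$ as a uniformly convergent series

$$y=\sum_{j\ge0}y_j,\qquad\sum_j|y_j|_j^4\le C\|y\|_E^4.\tag{14}$$

The sequence $\operatorname{sign}(x)(|x|-a)_+$ has variation at most $\mathcal E(x)/a^2$. The choice $a=2^{-i}\mathcal E(x)^{1/3}$ gives $N_i(x)\le2\mathcal E(x)^{1/3}$. Also $N_i(x)\le2^{-|i-j|}|x|_j$. Hence $N_i(x)^4\le8\cdot2^{-|i-j|}\mathcal E(x)|x|_j$, and Young's convolution inequality gives, for uniformly convergent series,

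$$\Big\|\sum_jx_j\Big\|_E^4\le C\sum_j\mathcal E(x_j)|x_j|_j.\tag{15}$$

For a chain and $T>0$, the matrix $Q=(I+T\Delta)^{-1}$ is stochastic and preserves the stationary law. We claim that, if $y:\Omega\to c_0$ has values of finite variation and $H=\nabla Qy$, then

$$T\,\mathbb E\big[\mathcal E(H)|H|_j\big]\le C\,\mathbb E|y|_j^4.\tag{16}$$

For each coordinate $k$, define functions on $\Omega$ by

$$\zeta=(2^jy(k),|y|_j)\in\mathbb R^2,\qquad\tau=4^{-j}\big(|dy(k)|+|dy(k-1)|\big),\qquad z=Q\zeta,\qquad W=Q\tau.$$

Let $\psi(z)=|z|^3$ on the Euclidean plane. Its Bregman distance satisfies

$$\mathcal D(z',z):=\psi(z')-\psi(z)-\psi'(z)\cdot(z'-z)\ge c(|z|+|z'|)|z-z'|^2.$$

With subscripts denoting evaluation at $Z_0$ and $Z_1$, we have the identity

$$\begin{aligned}\Gamma_k&:=W_0\mathcal D(z_1,z_0)+W_1\mathcal D(z_0,z_1)\\&=\big(W_1\psi'(z_1)-W_0\psi'(z_0)\big)\cdot(z_1-z_0)-\big(\psi(z_1)-\psi(z_0)\big)(W_1-W_0).\end{aligned}$$

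Since $T\Delta z=\zeta-z$ and $T\Delta W=\tau-W$, reversibility and convexity give

$$\frac T2\,\mathbb E\Gamma_k=\mathbb E\big[W\psi'(z)\cdot(\zeta-z)-\psi(z)(\tau-W)\big]\le\mathbb E[W\psi(\zeta)].$$

Here $\psi(\zeta)\le2^{3/2}|y|_j^3$ and $\sum_kW\le2Q|y|_j$. So the sum of the right sides over $k$ is at most $C\,\mathbb E|y|_j^4$. On the other hand,

$$|z_0|+|z_1|\ge|H|_j,\qquad|z_1-z_0|^2\ge4^jH(k)^2,\qquad W_0+W_1\ge4^{-j}\big(|dH(k)|+|dH(k-1)|\big).$$

Thus $\sum_k\Gamma_k\ge c\,\mathcal E(H)|H|_j$, which proves (16).

Given $F:\Omega\to E$, decompose $y=F+T\Delta F$ at each state by (14). Then $F=\sum_jQy_j$, and (15) and (16) give $T\|\nabla F\|_4^4\le C\|y\|_4^4$. The choice $T=\|F\|_4/\|\Delta F\|_4$ proves (12). If $\Delta F=0$, let $T\to\infty$ instead.

Now let $U=\partial\Phi$ be a stabilizer, and let $L>0$ bound the oscillation of $\Phi$ on $B$. We have $\|\mathbf 1_{[1,j]}\|_E\le2$ and $\|\cdot\|_E\ge\|\cdot\|_\infty$. The averages of $\frac12\mathbf 1_{[1,j]}\in E_{2^n}$ over dyadic blocks of indices $j\le2^n$ therefore form a binary tree of height $n$ in $B$. Each node is the midpoint of its two children, which are at least $1/2$ apart.

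At some node the midpoint convexity defect of $\Phi$ is at most $L/n$. On the segment joining its children, $\Phi$ is then within $2L/n$ of its chord $\ell$. Parametrize this segment by $t\in[0,1]$. Take $A=0$, $f=0$ and $\alpha=1$, and let $\varphi=-\ell$ on the segment and $\varphi=+\infty$ elsewhere.

Put $\varepsilon=10L/n$ and $\varphi_\varepsilon=\varphi\pm\varepsilon t$. The minimizers of $\varphi_\varepsilon+\Phi$ solve (2). They satisfy $t\le1/5$ for one sign and $t\ge4/5$ for the other, so they are at least $3/10$ apart. Since $\varepsilon\to0$ as $n\to\infty$, the scheme is not uniformly stable. □

**Remark 2.1.** Inequality (12) is related to the Markov cotype of Ball [16] (see also [17]), and the separation argument of Lemma 2.2 parallels the duality in his extension theorem. A recent preprint [18] shows that non-trivial Markov type forces superreflexivity. By Example 2.1, the Markov conditions used here do not.

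**Remark 2.2.** The exchange of two vertices in Lemma 2.3 is analogous to the exchange of two sample points in the stability bounds of Bousquet and Elisseeff [19]. Step 2 in the proof of Theorem 2.1 was suggested by the double ergodicity of Poisson boundaries [20].

**Remark 2.3.** The stabilizers in both theorems come from separation and compactness, so they are not explicit. The proofs of necessity use perturbations of $\varphi$, and we make no claim about methods that are stable with respect to $f$ alone. We also do not know whether a method on $X$, rather than on $\ell_s(X)$, suffices in Theorem 2.2(a).
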